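# A STRONGLY CONVERGENT ALGORITHM FOR SPLIT COMMON FIXED POINTS AND VARIATIONAL INEQUALITIES WITH OPTIMAL IMAGE-SPACE COMPLEXITY FOR EVERY BOUNDED LINEAR OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a common solution of finitely many pseudomonotone Lipschitz variational inequalities and demimetric fixed point problems in a Hilbert space, whose image under a bounded linear operator $A$ is a common fixed point of demimetric mappings $S^{(i)}$ in a smooth Banach space. We assume that a solution exists and that the mappings satisfy a closedness condition weaker than demiclosedness. We give an algorithm based on inscribed ellipsoids which converges strongly to the viscosity solution. It brings the residual of the $S^{(i)}$ down to $\varepsilon$ after
$$O\Big(1+\sum_{k\ge1}\Big\lceil\log_2^+\frac{R\,a_k(A)}{\varepsilon\sqrt k}\Big\rceil\Big)$$
evaluations of $A$, $A^*$ and the $S^{(i)}$. Here $a_k(A)$ are the approximation numbers of $A$ and $R$ measures the distance from the initial data to the solution. The algorithm needs neither of them. Work done inside the Hilbert space is not counted. For each individual $A$, this bound is optimal over the class of demimetric mappings up to absolute constants, even among randomized methods. For the Volterra operator on $L^2$ it has order $\varepsilon^{-2/3}$, whereas the algorithm of Eslamian, Shehu and Iyiola needs at least order $\varepsilon^{-2}$ evaluations in the worst case.

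**Key Words and Phrases:** Variational inequality, split common fixed point problem, demimetric mapping, approximation numbers, inscribed ellipsoid, oracle complexity.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J20, 47J25, 47B06, 90C60.

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $F:C\to H$. The variational inequality for these data asks for a point $x\in C$ with
$$\langle Fx,y-x\rangle\ge0,\qquad\forall y\in C.$$
We write $VI(C,F)$ for the set of such points. Two standard tools for this problem are the extragradient method of Korpelevich [12] and the subgradient extragradient method of Censor, Gibali and Reich [5].

The operator $F$ is said to be:

- $L$-Lipschitz if $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y\in C$;
- monotone if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in C$;
- pseudomonotone if, for $x,y\in C$, $\langle Fy,x-y\rangle\ge0$ implies $\langle Fx,x-y\rangle\ge0$.

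Every monotone operator is pseudomonotone.

In the split feasibility problem of Censor and Elfving [4], and in its fixed point version due to Censor and Segal [6], further constraints are placed on the image of the unknown under a linear operator. Takahashi [17] introduced a class of mappings suited to such problems in Banach spaces. Let $E$ be a smooth real Banach space with duality mapping $J$, and let $\kappa<1$. A mapping $S:E\to E$ having a fixed point is *$\kappa$-demimetric* if
$$\langle q-p,J(q-Sq)\rangle\ge\frac{1-\kappa}{2}\|q-Sq\|^2,\qquad\forall q\in E,\ p\in Fix(S).$$

Given a bounded linear operator $A:H\to E$, mappings $T^{(i)}$ on $H$ and mappings $S^{(i)}$ on $E$, put
$$X=\bigcap_{i=1}^m\big(VI(C^{(i)},F^{(i)})\cap Fix(T^{(i)})\big),\qquad Q=\bigcap_{i=1}^mFix(S^{(i)}),\qquad\Omega=X\cap A^{-1}(Q).\tag{1.1}$$
Eslamian, Shehu and Iyiola [9, Theorem 3.1] obtained the following result. We quote it in the form that its proof uses, with a strict upper bound on $\theta^{(i)}$ and with the hypotheses on $F^{(i)}$ imposed on all of $H$.

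**Theorem 1.1.** *Let $E$ be uniformly convex and smooth, $A\neq0$ and $\Omega\ne\emptyset$. Let $F^{(i)}:H\to H$ be monotone and $L^{(i)}$-Lipschitz. Let $T^{(i)}$ be $\mu^{(i)}$-demimetric and $S^{(i)}$ be $\kappa^{(i)}$-demimetric, with $I-T^{(i)}$ and $I-S^{(i)}$ demiclosed at zero. For a contraction $f$ of $H$ and $x_1\in H$, define*
$$\begin{cases}z_n=x_n-\sum_{i=1}^m\alpha_n^{(i)}\theta^{(i)}A^*J(Ax_n-S^{(i)}Ax_n),\\[2pt] w_n^{(i)}=\big(I+\frac{1-\mu^{(i)}}3(T^{(i)}-I)\big)V^{(i)}z_n,\\[2pt] x_{n+1}=\beta_n^{(0)}f(x_n)+\sum_{i=1}^m\beta_n^{(i)}w_n^{(i)},\end{cases}\tag{1.2}$$
*where $V^{(i)}$ is the subgradient extragradient step for $(C^{(i)},F^{(i)})$ with step size in $(0,1/L^{(i)})$, and $0<\theta^{(i)}<(1-\kappa^{(i)})/\|A\|^2$. Suppose that $(\alpha_n^{(i)})_{i\ge1}$ and $(\beta_n^{(i)})_{i\ge0}$ are positive convex weights, bounded away from zero for $i\ge1$, with $\beta_n^{(0)}\to0$ and $\sum_n\beta_n^{(0)}=\infty$. Then $\{x_n\}$ converges strongly to the point $x^\star=P_\Omega f(x^\star)$.*

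Several of these hypotheses can be relaxed by known devices. Step sizes that do not involve $\|A\|$ appear in [13] and, for split problems with a Banach space, in [15]. The shrinking projection method [18] has a viscosity version [11], and it does not need demiclosedness [1].

Much less is known about how many evaluations are necessary. Linear convergence holds under regularity assumptions [3]. There are sharp bounds on the number of matrix-vector products for bilinear games and for $\ell_p$ regression [10, 20], but these rely on explicit convex data, which a demimetric mapping does not supply. A demimetric mapping only supplies a half-space that separates the current point from its fixed points. For information of this kind, the classical bounds have order $\varepsilon^{-2}$ in Hilbert space and $d\log(1/\varepsilon)$ in dimension $d$ [14, 19]. The first ignores the smoothing effect of $A$, and the second is void for operators of infinite rank.

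In this paper we determine the complexity for each operator. Let $a_k(A)$ be the approximation numbers of $A$, let $\log_2^+=\max\{\log_2,0\}$, and define
$$N_A(\varepsilon)=\sum_{k\ge1}\Big\lceil\log_2^+\frac{a_k(A)}{\varepsilon\sqrt k}\Big\rceil .\tag{1.3}$$
Theorem 3.1 gives an algorithm that converges strongly to the point $x^\star$ of Theorem 1.1, under weaker hypotheses. It reaches residual $\varepsilon$ in the image space after $O(1+N_A(\varepsilon/R))$ evaluations of $A$, $A^*$ and the $S^{(i)}$, where $R$ is the initial radius in (3.2). Theorem 3.3 shows that, up to absolute constants, no method does better on the whole class of demimetric mappings, whichever operator $A$ is fixed. To our knowledge this matching pair of bounds is new, even when $E$ is a Hilbert space. Evaluations of $T^{(i)}$, $F^{(i)}$ and $P_{C^{(i)}}$, and the solution of finite-dimensional convex subproblems, are not counted.

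We build on several earlier ideas.

- The outer iteration is the viscosity shrinking projection of Kimura and Nakajo [11].
- The half-space used for the variational inequalities is that of Solodov and Tseng [16].
- The inner iteration is a regularized form of the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [19], and Lemma 2.6 adapts their volume inequality. A subproblem of the same form occurs in confidence-weighted learning [8].
- Log-determinants and effective dimensions are familiar in learning theory [7, 21].
- The lower bound combines bisection, as in [14], with a greedy choice of functionals, as in [2].

The main new ingredients are a self-tuning rule for the size of the ellipsoids and the potential function (3.3) that controls it. They allow strong convergence and the optimal bound to hold together, with no knowledge of $R$ or of the numbers $a_k(A)$.

## 2. Preliminaries

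All spaces are real. The space $E$ is smooth, so for each $q\in E$ there is exactly one $Jq\in E^*$ with $\langle q,Jq\rangle=\|q\|^2=\|Jq\|^2$. For $g\in H$, the operator $g\otimes g$ sends $x$ to $\langle x,g\rangle g$. The symbol $\preceq$ denotes the usual order on self-adjoint operators.

The metric projection onto a nonempty closed convex set $D\subset H$ is nonexpansive and satisfies
$$\|z-P_Da\|^2\le\|z-a\|^2-\operatorname{dist}(a,D)^2,\qquad\forall z\in D.\tag{2.1}$$
If closed convex sets $D_s$ decrease to $D_\infty\ne\emptyset$, then
$$P_{D_s}a\to P_{D_\infty}a,\qquad\forall a\in H.\tag{2.2}$$
Indeed, the sequence is Cauchy by (2.1). Its limit lies in $D_\infty$, at distance at most $\operatorname{dist}(a,D_\infty)$ from $a$.

**Definition 2.1.** We say that $I-S$ is *closed at zero* if $q_n\to q$ and $q_n-Sq_n\to0$, both in norm, imply $Sq=q$.

This holds when $I-S$ is demiclosed at zero, and also when $S$ is continuous.

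The approximation numbers of $A$ are $a_k=a_k(A)=\inf\{\|A-B\|:\operatorname{rank}B<k\}$. They are nonincreasing and $a_1=\|A\|$. If $P$ is the orthogonal projection onto $(\ker B)^\perp$, then $A(I-P)=(A-B)(I-P)$. Hence
$$a_k=\inf\{\|A(I-P)\|:\ P\text{ an orthogonal projection of rank}<k\}.\tag{2.3}$$
Let $K_A(\varepsilon)$ be the number of indices $k$ with $a_k>\varepsilon\sqrt k$. These indices form an initial segment of the positive integers.

**Lemma 2.2.** *For every $\varepsilon>0$,*
$$N_A(\varepsilon)=\sum_{j\ge0}K_A(2^j\varepsilon)\le\frac{4\|A\|^2}{3\varepsilon^2}\qquad\text{and}\qquad1+N_A(\varepsilon/2)\le5\,(1+N_A(\varepsilon)).$$

*Proof.* The identity holds because $\lceil\log_2^+v\rceil$ is the number of integers $j\ge0$ with $2^j<v$. The first bound then follows from $K_A(\varepsilon)\le\|A\|^2/\varepsilon^2$.

Let $K=K_A(\varepsilon)\le N_A(\varepsilon)$. For $k\ge4(K+1)$ we have $a_k\le a_{K+1}\le\varepsilon\sqrt{K+1}\le\frac\varepsilon2\sqrt k$. Thus $K_A(\varepsilon/2)\le4(K+1)$. Since $N_A(\varepsilon/2)=N_A(\varepsilon)+K_A(\varepsilon/2)$, the second bound follows. □

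We work under the following assumptions, for $i=1,\dots,m$.

**(A1)** $C^{(i)}\subset H$ is nonempty, closed and convex, $F^{(i)}:C^{(i)}\to H$ is pseudomonotone and $L^{(i)}$-Lipschitz, and $0<\lambda^{(i)}<1/L^{(i)}$.

**(A2)** $T^{(i)}:H\to H$ is $\mu^{(i)}$-demimetric, $S^{(i)}:E\to E$ is $\kappa^{(i)}$-demimetric, and $I-T^{(i)}$ and $I-S^{(i)}$ are closed at zero.

**(A3)** $A:H\to E$ is bounded and linear, and the set $\Omega$ in (1.1) is nonempty.

For $x\in H$ put
$$v^{(i)}=P_{C^{(i)}}x,\qquad u^{(i)}=P_{C^{(i)}}\big(v^{(i)}-\lambda^{(i)}F^{(i)}v^{(i)}\big),$$
$$h^{(i)}=v^{(i)}-u^{(i)}-\lambda^{(i)}\big(F^{(i)}v^{(i)}-F^{(i)}u^{(i)}\big).$$
Let $\Pi(x)$ be the set of all $z\in H$ such that, for every $i$,
$$\langle x-v^{(i)},z-v^{(i)}\rangle\le0,\qquad\langle h^{(i)},z-u^{(i)}\rangle\le0,\qquad\langle x-z,x-T^{(i)}x\rangle\ge\tfrac{1-\mu^{(i)}}2\|x-T^{(i)}x\|^2 .$$
The residuals in $H$ and in $E$ are
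$$r(x)=\max_i\max\big\{\|x-v^{(i)}\|,\ \|v^{(i)}-u^{(i)}\|,\ \|x-T^{(i)}x\|\big\},\qquad\sigma(q)=\max_i\tfrac{1-\kappa^{(i)}}2\|q-S^{(i)}q\|.$$
When $\sigma(q)>0$, take the first index $i$ attaining the last maximum and put
$$y(q)=\frac{J(q-S^{(i)}q)}{\|q-S^{(i)}q\|}.$$
This functional has norm one.

**Lemma 2.3.** *Assume (A1)–(A3). There is $c>0$ for which the following hold.*

(i) *$X\subset\Pi(x)$, and $\|x-z\|\ge c\,r(x)$ for all $x\in H$ and $z\in\Pi(x)$.*

(ii) *If $\sigma(q)>0$, then $\langle q-p,y(q)\rangle\ge\sigma(q)$ for all $p\in Q$.*

(iii) *$\Omega$ is closed and convex. If $x_s\to x$, $r(x_s)\to0$ and $\sigma(Ax_s)\to0$, then $x\in\Omega$.*

*Proof.* We omit the index $i$. A point $z\in X$ clearly satisfies the first and third inequalities defining $\Pi(x)$. The characterization of the projection $u$, together with pseudomonotonicity, gives $\langle h,u-z\rangle\ge\lambda\langle Fu,u-z\rangle\ge0$. This is the second inequality.

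Now let $z\in\Pi(x)$. The first inequality gives $\|x-z\|^2\ge\|x-v\|^2+\|v-z\|^2$. Since $\|h\|\le2\|v-u\|$, the second gives
$$2\|v-u\|\,\|v-z\|\ge\langle h,v-z\rangle\ge\langle h,v-u\rangle\ge(1-\lambda L)\|v-u\|^2 .$$
The third gives $\|x-z\|\ge\frac{1-\mu}2\|x-Tx\|$. So (i) holds with $c=\frac12\min_i\min\{1-\lambda^{(i)}L^{(i)},\,1-\mu^{(i)}\}$.

Part (ii) is the demimetric inequality divided by $\|q-S^{(i)}q\|$.

Since $r(x)=0$ exactly when $x\in X$, part (i) shows that $X=\bigcap_x\Pi(x)$. Likewise, $Q$ is the intersection of the half-spaces in (ii). Thus $\Omega$ is closed and convex. The last assertion follows from (A2) and the continuity of $v^{(i)}$ and $u^{(i)}$ as functions of $x$. □

For the rest of this section, a point $a\in H$ is fixed.

**Definition 2.4.** A *configuration* consists of a nonempty closed convex set $D\subset H$ and of *cuts* $(g_j,b_j)\in(H\setminus\{0\})\times\mathbb R$, $j=1,\dots,n$, with $n\geq 1$, such that
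$$b_j-\langle x,g_j\rangle\ge1,\qquad\forall x\in D,\quad j=1,\dots,n.\tag{2.4}$$

For a configuration, let $\omega_1\ge\omega_2\ge\cdots$ be the positive eigenvalues of $G=\sum_jg_j\otimes g_j$, followed by zeros. For $t>0$ put
$$\Lambda(t)=\sum_i\log(1+t\omega_i),\qquad d(t)=t\Lambda'(t)=\sum_i\frac{t\omega_i}{1+t\omega_i}.$$
The function $d$ is increasing, and $d(t)\le\min\{n,\Lambda(t)\}$.

Let $Y\subset H$ be a finite-dimensional subspace containing all the $g_j$. We consider the following problem, in which $x\in D$ and $\Sigma$ is a positive definite operator on $Y$:
$$\begin{aligned}&\text{minimize}&&\frac{\|x-a\|^2}{t}+\operatorname{tr}(\Sigma-I)-\log\det\Sigma\\&\text{subject to}&&\sqrt{t\langle\Sigma g_j,g_j\rangle}\le b_j-\langle x,g_j\rangle,\quad j=1,\dots,n.\end{aligned}\tag{2.5}$$
The constraints say that the ellipsoid $\{x+(t\Sigma)^{1/2}w:w\in Y,\ \|w\|\le1\}$ lies in each half-space $\{\langle\cdot,g_j\rangle\le b_j\}$. We denote the optimal value by $W(t)$ and put
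$$U(t)=W(t)-\operatorname{dist}(a,D)^2/t .$$

**Lemma 2.5.** *Problem (2.5) has a unique solution $(x(t),\Sigma(t))$. Neither $x(t)$ nor $W(t)$ depends on $Y$. Moreover:*

(i) $0\le U(t)\le\Lambda(t)$;

(ii) $\|x(t)-a\|^2\le\operatorname{dist}(a,D)^2+2t\,d(t)$;

(iii) $|U(t_1)-U(t_2)|\le|\Lambda(t_1)-\Lambda(t_2)|$ *for all* $t_1,t_2>0$.

*Proof.* We use twice the following fact, obtained by testing on the vector $\Sigma g$:
$$\Sigma^{-1}\succeq w\,g\otimes g\quad\Longrightarrow\quad w\langle\Sigma g,g\rangle\le1 .\tag{2.6}$$
By (2.4) and (2.6), the pair $(P_Da,(I+tG)^{-1})$ is feasible. Its cost is at most $\operatorname{dist}(a,D)^2/t+\Lambda(t)$. Since $\operatorname{tr}(\Sigma-I)-\log\det\Sigma\ge0$ for every $\Sigma$, we obtain (i).

In the variables $(x,\Sigma^{1/2})$ the constraints are convex and the objective is strictly convex. On a sublevel set, $x$ is bounded and $\Sigma^{1/2}$ stays in a compact set of positive definite operators. A solution therefore exists by weak lower semicontinuity, and it is unique. Call it $(x,\Sigma)$.

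For fixed $x$, the squared constraints are affine in $\Sigma$. So there are multipliers $w_j\ge0$, vanishing on inactive constraints, such that
$$\Sigma^{-1}=I+t\sum_jw_j\,g_j\otimes g_j .$$
Thus $\Sigma$ is the direct sum of an operator on $\operatorname{span}\{g_j\}$ and the identity. Extension by the identity changes neither feasibility nor cost, so the choice of $Y$ is immaterial.

If $w_j>0$, then $t\langle\Sigma g_j,g_j\rangle=(b_j-\langle x,g_j\rangle)^2\ge1$, and (2.6) gives $w_j\le1$. Hence $I\preceq\Sigma^{-1}\preceq I+tG$, and
$$0\le\operatorname{tr}(I-\Sigma)\le d(t).\tag{2.7}$$

Let $z=P_Da$. For $0\le\tau<1$, the pair $((1-\tau)x+\tau z,(1-\tau)^2\Sigma)$ is feasible. The derivative of its cost at $\tau=0$ is nonnegative, which means that $\langle x-a,x-z\rangle\le t\operatorname{tr}(I-\Sigma)$. Consequently
$$0\le\|x-a\|^2-\operatorname{dist}(a,D)^2\le2\langle x-a,x-z\rangle\le2t\operatorname{tr}(I-\Sigma).\tag{2.8}$$
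Together with (2.7), this proves (ii).

Finally, in the variables $x$ and $\Xi=t\Sigma$ the feasible set does not depend on $t$, and the cost is
$$t^{-1}\big(\|x-a\|^2+\operatorname{tr}\Xi\big)-\log\det\Xi+(\log t-1)\dim Y .$$
So $W(t)-(\dim Y)\log t$ is a finite concave function of $1/t$, and $W$ is locally Lipschitz. At a point of differentiability, $W$ has the same derivative as the cost of the minimizer $(x,\Xi)$, because that cost touches $W$ from above. This gives
$$tU'(t)=\operatorname{tr}(I-\Sigma)-\frac{\|x-a\|^2-\operatorname{dist}(a,D)^2}{t}.$$
By (2.7) and (2.8), $|U'(t)|\le d(t)/t=\Lambda'(t)$ almost everywhere. Integration yields (iii). □

**Lemma 2.6.** *Consider a second configuration, marked by the subscript $+$, which contains all the cuts of the first and satisfies $D_+\subset D$. For every $t>0$,*
$$W_+(t)\ge W(t)+\frac{\|x_+(t)-x(t)\|^2}{2t}.\tag{2.9}$$
*If the second configuration contains a cut of the form $(g,\langle x(t),g\rangle)$, then also*
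$$W_+(t)\ge W(t)+2\log\tfrac98\ge W(t)+\tfrac15 .\tag{2.10}$$

*Proof.* Use the same space $Y$ for both problems. Their solutions $(x,\Sigma)$ and $(x_+,\Sigma_+)$ are both feasible for the first problem. Put
$$Z=\Sigma^{1/2},\qquad M=(Z^{-1}\Sigma_+Z^{-1})^{1/2},\qquad\bar x=\tfrac12(x+x_+),$$
so that $\Sigma_+=ZM^2Z$.

By the triangle inequality, the pair $\big(\bar x,Z(\frac{I+M}2)^2Z\big)$ is feasible for the first problem. Let $m_l$ be the eigenvalues of $M$. Since $(\frac{I+M}2)^2\preceq\frac{I+M^2}2$, evaluating the cost of this pair gives
$$W(t)\le\frac{W(t)+W_+(t)}2-\frac{\|x_+-x\|^2}{4t}-\sum_l\log\frac{(1+m_l)^2}{4m_l}.\tag{2.11}$$
Every term of the sum is nonnegative, so (2.9) holds.

For (2.10), put $\xi=\|Zg\|$ and $\xi_+=\|MZg\|$. If $\xi_+\le\xi/2$, then some $m_l\le\frac12$. The corresponding term in (2.11) is at least $\log\frac98$, and (2.10) follows.

Suppose now that $\xi_+>\xi/2$. Put $\Sigma_0=ZMZ$ and $h=(x_+-x)/(2\sqrt t)$. For a cut $(g_j,b_j)$ of the first configuration, write $u=b_j-\langle x,g_j\rangle$ and $u_+=b_j-\langle x_+,g_j\rangle$. Then
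$$t\langle(\Sigma_0+h\otimes h)g_j,g_j\rangle\le t\|Zg_j\|\,\|MZg_j\|+\frac{(u-u_+)^2}4\le uu_++\frac{(u-u_+)^2}4=\Big(\frac{u+u_+}2\Big)^2 .$$
So $(\bar x,\Sigma_0+h\otimes h)$ is feasible for the first problem. To estimate its cost, note that
$$\frac{\|\bar x-a\|^2}t+\|h\|^2=\frac{\|x-a\|^2+\|x_+-a\|^2}{2t},\qquad\Sigma_0\preceq\frac{\Sigma+\Sigma_+}2,\qquad(\det\Sigma_0)^2=\det\Sigma\,\det\Sigma_+ .$$
These relations give
$$W(t)\le\frac{W(t)+W_+(t)}2-\log\big(1+\langle\Sigma_0^{-1}h,h\rangle\big).$$
The constraint for the cut $(g,\langle x,g\rangle)$ reads $\sqrt t\,\xi_+\le\langle x-x_+,g\rangle$, so $|\langle h,g\rangle|\ge\xi_+/2$. By the Cauchy–Schwarz inequality,
$$\langle\Sigma_0^{-1}h,h\rangle\ge\frac{\langle h,g\rangle^2}{\langle\Sigma_0g,g\rangle}\ge\frac{\xi_+^2/4}{\xi\,\xi_+}>\frac18 .$$
This proves (2.10) in the second case as well. □

**Lemma 2.7.** *Let $\varepsilon,R>0$ and $N=N_A(\varepsilon/R)$. Suppose that a configuration has $n$ cuts, with $g_j=A^*y_j/\sigma_j$, $\|y_j\|\le1$ and $\sigma_j\ge\varepsilon$. If $t\,d(t)\le R^2$, then*
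$$\Lambda(t)\le5\,n^{3/4}(N+1)^{1/4}+3N .$$

*Proof.* Put $\nu=d(t)\le n$ and $\alpha_k=R^2a_k^2/(k\varepsilon^2)$. For an orthogonal projection $P$ of rank less than $k$, Ky Fan's inequality $\operatorname{tr}(PG)\le\sum_{i<k}\omega_i$ gives
$$\sum_{i\ge k}\omega_i\le\sum_j\|(I-P)g_j\|^2\le\frac{n\|A(I-P)\|^2}{\varepsilon^2}.$$
Using (2.3) and $t\le R^2/\nu$, we obtain
$$t\sum_{i\ge k}\omega_i\le\frac{nk\alpha_k}\nu,\qquad\text{and hence}\qquad t\omega_{2k}\le t\omega_{2k-1}\le\frac{n\alpha_k}\nu .\tag{2.12}$$
Let $k_0=K_A(\varepsilon/R)+1\le N+1$. Then $\alpha_{k_0}\le1$, so (2.12) gives $\nu\le k_0+nk_0/\nu$. Since $\nu\le n$, it follows that
$$\nu^2\le2n(N+1).\tag{2.13}$$

The indices with $t\omega_i\le1$ contribute at most $2\nu$ to $\Lambda(t)$, because $\log(1+u)\le2u/(1+u)$ on $[0,1]$. There are at most $2\nu$ other indices. For each of them, (2.12) gives
$$\log(1+t\omega_i)\le\log(2t\omega_i)\le\log(2n/\nu)+\log^+\alpha_{\lceil i/2\rceil}.$$
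Now $\sum_k\log^+\alpha_k\le(2\log2)N$, and $1+\log(2v)\le2\sqrt v$ for $v\ge1$. Therefore
$$\Lambda(t)\le2\nu\big(1+\log(2n/\nu)\big)+3N\le4\sqrt{n\nu}+3N .$$
The claim follows from (2.13), since $4\cdot2^{1/4}<5$. □

## 3. Algorithm and convergence analysis

We first describe the inner iteration. Its input is a point $a\in H$, a closed convex set $D^0\supset\Omega$, an integer $n\ge1$ and a tolerance $\eta>0$.

**Procedure $\mathcal E(a,D^0,n,\eta)$.** Start with $D=D^0$ and with no cuts.

1. Put $\Delta=\operatorname{dist}(a,D)^2-\operatorname{dist}(a,D^0)^2$. If there are no cuts, let $x=P_Da$. Otherwise find $t>0$ with
$$t\,d(t)=\Delta,$$
and let $x=x(t)$ be given by (2.5).
2. If $r(x)>\eta$, replace $D$ by $D\cap\Pi(x)$ and return to Step 1.
3. Record $x$ and compute $\sigma(Ax)$. If it is zero, stop. Otherwise put $g=A^*y(Ax)/\sigma(Ax)$, add the cut $(g,\langle x,g\rangle)$, and replace $D$ by $\{z\in D:\langle x-z,g\rangle\ge1\}$. Stop if there are now $n$ cuts, and return to Step 1 if not.

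The output is a recorded point with the smallest value of $\sigma(Ax)$, together with the final set $D$.

One call evaluates each of $A$, $A^*$ and $S^{(i)}$ at most $n$ times. In the algorithm below, $D$ is always a finite intersection of half-spaces. The vector $x-a$ lies in the span of their normals, so (2.5) is a finite-dimensional convex program in $(x,\Sigma^{1/2})$.

**Theorem 3.1.** *Let $H$ be a Hilbert space and $E$ a smooth Banach space, and assume (A1)–(A3). Let $f:H\to H$ be a contraction with constant $\rho\in[0,1)$, and let $\eta_s>0$ with $\eta_s\to0$. Define*
$$\begin{cases}z_0\in H\ \text{arbitrary},\quad D_0=H,\\[2pt](x_s,D_s)=\mathcal E\big(f(z_{s-1}),\,D_{s-1},\,2^s,\,\eta_s\big),\\[2pt]z_s=P_{D_s}f(z_{s-1}),\qquad s\ge1.\end{cases}\tag{3.1}$$
*Then the following statements hold.*

(i) *Every call of $\mathcal E$ ends after finitely many steps, and $r(x_s)\le\eta_s$.*

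(ii) *The sequence $\{x_s\}$ converges strongly to the unique point $x^\star\in\Omega$ satisfying*
$$\langle x^\star-f(x^\star),x-x^\star\rangle\ge0,\qquad\forall x\in\Omega .$$

(iii) *There is an absolute constant $\Gamma\ge1$ with the following property. Let $\varepsilon>0$, and let $R>0$ satisfy*
$$R\ge\max\Big\{\|z_0-x^\star\|,\ \frac{\|f(x^\star)-x^\star\|}{1-\rho}\Big\}.\tag{3.2}$$
*Then $\sigma(Ax_s)\le\varepsilon$ whenever $2^s>\Gamma\,(1+N_A(\varepsilon/R))$. The first such iterate is obtained with fewer than*
$$4\Gamma\,\big(1+N_A(\varepsilon/R)\big)$$
*evaluations of each of $A$, $A^*$ and $S^{(i)}$ in total.*

*Proof.* We begin with a single call $\mathcal E(a,D^0,n,\eta)$, where $\Omega\subset D^0$ and $\operatorname{dist}(a,\Omega)\le R$.

First we show that its steps are well defined. By Lemma 2.3, every update preserves the inclusion $\Omega\subset D$, and each vector $g$ in Step 3 is nonzero. Condition (2.4) holds by construction. The quantity $\Delta$ is nondecreasing and at most $R^2$.

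The first cut is made at $x=P_Da$. Each point of the new set has distance at least $1/\|g\|$ from $x$, so (2.1) shows that $\Delta\ge\|g\|^{-2}$ from then on. The function $t\,d(t)$ increases continuously from $0$ to $\infty$. Hence the equation in Step 1 has exactly one solution.

To every configuration produced by the procedure, including the final one, we attach this solution $t$ and the numbers
$$\nu=d(t)=\Delta/t,\qquad\Theta=U(t)+4\Lambda(t)+8\nu .\tag{3.3}$$
By Lemma 2.5(i),
$$0\le\Theta\le13\Lambda(t).\tag{3.4}$$
For the first configuration, $u=t\|g\|^2$ satisfies $u^2/(1+u)=\Delta\|g\|^2\ge1$. Thus $u>1$ and $\nu=u/(1+u)>\frac12$.

Next we compare two consecutive configurations, marking the later one by $+$.

**Claim.** *Suppose that $\nu\ge\frac12$ and that $W_+(t)\ge W(t)+\gamma$ for some $\gamma\in[0,\frac15]$. Then $\nu_+\ge\nu$ and $\Theta_+\ge\Theta+\gamma$.*

Put
$$\tau=t_+/t,\qquad\delta=\nu_+-\nu,\qquad\ell=\Lambda_+(t_+)-\Lambda(t),$$
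so that $\Theta_+-\Theta=U_+(t_+)-U(t)+4\ell+8\delta$. The operator $G_+-G$ is positive semidefinite of rank at most one. Therefore $\Lambda_+\ge\Lambda$ and $d\le d_+\le d+1$ as functions. The hypothesis of the Claim gives
$$U_+(t)\ge U(t)+\gamma-\frac{\Delta_+-\Delta}t=U(t)+\gamma-(\tau\nu_+-\nu).\tag{3.5}$$

*Case 1: $\tau\le1$.* From $\Delta_+\ge\Delta$ we get $\nu_+\ge\nu/\tau$. So $\delta\ge0$ and $\log(1/\tau)\le\delta/\nu$. Consequently
$$\Lambda_+(t)-\Lambda_+(t_+)\le(\nu+1)\log(1/\tau)\le3\delta,\qquad\ell\ge\Lambda(t_+)-\Lambda(t)\ge-\nu\log(1/\tau)\ge-\delta .$$
By Lemma 2.5(iii) and (3.5), $U_+(t_+)\ge U_+(t)-3\delta\ge U(t)+\gamma-4\delta$. Hence $\Theta_+-\Theta\ge\gamma$.

In the remaining cases $\tau>1$. Then $\nu_+=d_+(t_+)\ge d(t)=\nu$, and
$$\ell\ge\Lambda_+(t_+)-\Lambda_+(t),\qquad\ell\ge\Lambda(t_+)-\Lambda(t)\ge\nu\log\tau>0.\tag{3.6}$$

*Case 2: $1<\tau\le2$.* Here $\tau-1\le2\log\tau$, so $\tau\nu_+-\nu=\tau\delta+(\tau-1)\nu\le2\delta+2\ell$. By Lemma 2.5(iii), (3.5) and (3.6),
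$$U_+(t_+)\ge U_+(t)-\ell\ge U(t)+\gamma-2\delta-3\ell .$$
Again $\Theta_+-\Theta\ge\gamma$.

*Case 3: $\tau>2$.* Now (3.6) gives $\nu\le2\ell$, so $\ell\ge\frac14>\gamma$. By (2.9), $W_+(t_+)\ge W(t_+)$. Applying Lemma 2.5(iii) to the earlier configuration, we find
$$U_+(t_+)\ge U(t_+)-\frac{\Delta_+-\Delta}{t_+}\ge U(t)-\ell-\nu_+\ge U(t)-3\ell-\delta .$$
Thus $\Theta_+-\Theta\ge\ell>\gamma$, and the Claim is proved.

By (2.9), we may always take $\gamma=0$. Induction shows that $\nu\ge\frac12$ and $t\le2R^2$ throughout the call, and that $\Theta$ never decreases.

We now show that the call ends. It suffices to exclude infinitely many consecutive updates in Step 2. Before the first cut, each such update increases $\Delta\le R^2$ by at least $c^2\eta^2$, by (2.1) and Lemma 2.3(i). After the first cut, such an update gives $x_+(t)\in\Pi(x(t))$. Then (2.9) and the Claim show that $\Theta$ increases by at least $\min\{\frac15,\frac{c^2\eta^2}{4R^2}\}$. As long as the cuts are unchanged, $\Theta\le13\Lambda(2R^2)$ by (3.4). So the call is finite.

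Every recorded point $x$ lies in $D^0$ and satisfies $r(x)\le\eta$. It also satisfies $\|x-a\|^2\le\operatorname{dist}(a,D^0)^2+3\Delta$, with the value of $\Delta$ current at that time. This follows from Lemma 2.5(ii), and it is trivial when there are no cuts. By (2.1), the output $(x,D)$ therefore satisfies
$$\|x-P_{D^0}a\|^2\le3\big(\operatorname{dist}(a,D)^2-\operatorname{dist}(a,D^0)^2\big).\tag{3.7}$$

Suppose that the output has $\sigma(Ax)>\varepsilon$. Then $n$ cuts were made, all at points with residual greater than $\varepsilon$. By (2.10) and the Claim, each cut after the first increases $\Theta$ by at least $\frac15$. Put $N=N_A(\varepsilon/R)$. Applying (3.4) and Lemma 2.7 to the final configuration, we get
$$n-1\le65\Lambda(t)\le325\,n^{3/4}(N+1)^{1/4}+195N .$$
So $v=n/(N+1)$ satisfies $v\le196+325\,v^{3/4}$. This bounds $v$ by an absolute constant $\Gamma\ge1$. We have shown that
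$$n>\Gamma\big(1+N_A(\varepsilon/R)\big)\quad\Longrightarrow\quad\sigma(Ax)\le\varepsilon .\tag{3.8}$$

We turn to the outer iteration. By induction, $\Omega\subset D_s\subset D_{s-1}$ for all $s$, and (i) holds. The point $x^\star$ in (ii) is the unique fixed point of the contraction $P_\Omega f$. Since $x^\star\in D_s$,
$$\|z_s-x^\star\|\le\|f(z_{s-1})-x^\star\|\le\rho\|z_{s-1}-x^\star\|+\|f(x^\star)-x^\star\| .$$
For $R$ as in (3.2), induction gives $\|z_s-x^\star\|\le R$ and $\operatorname{dist}(f(z_{s-1}),\Omega)\le R$. So (3.8) applies to every call.

The first $s$ calls use fewer than $2^{s+1}$ evaluations. The least $s$ with $2^s>\Gamma(1+N)$ satisfies $2^{s+1}\le4\Gamma(1+N)$. This proves (iii). Since $N_A$ is finite, it also proves that $\sigma(Ax_s)\to0$.

Finally, let $D_\infty=\bigcap_sD_s$, and let $\bar z$ be the fixed point of $P_{D_\infty}f$. Then
$$\|z_s-\bar z\|\le\rho\|z_{s-1}-\bar z\|+\|P_{D_s}f(\bar z)-\bar z\| .$$
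The last term tends to zero by (2.2), and $\{z_s\}$ is bounded. Taking upper limits gives $z_s\to\bar z$. Hence $f(z_{s-1})\to f(\bar z)$, and (2.2) also gives $P_{D_{s-1}}f(z_{s-1})\to\bar z$.

For the $s$-th call, both distances on the right of (3.7) thus tend to $\|f(\bar z)-\bar z\|$. It follows that $x_s\to\bar z$. By Lemma 2.3(iii), $\bar z\in\Omega$. Since $\Omega\subset D_\infty$ and $\bar z=P_{D_\infty}f(\bar z)$, we have $\bar z=P_\Omega f(\bar z)$. Therefore $\bar z=x^\star$, which proves (ii). □

The same algorithm, with no change of parameters, has the following bounds.

**Theorem 3.2.** *In the setting of Theorem 3.1, the following numbers of evaluations of $A$, $A^*$ and $S^{(i)}$ suffice for algorithm (3.1) to reach $\sigma(Ax_s)\le\varepsilon$.*

(i) *For every $A$: $O\big(1+(R\|A\|/\varepsilon)^2\big)$.*

(ii) *If $a_k(A)\le Mk^{-\alpha}$ for all $k$, with $\alpha>0$: $O\big(1+(MR/\varepsilon)^{2/(1+2\alpha)}\big)$.*

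(iii) *If $a_k(A)\le Me^{-\alpha k}$ for all $k$, with $\alpha>0$: $O\big(1+(\log^+(MR/\varepsilon))^2\big)$.*

(iv) *If $A$ has finite rank $l\ge1$: $O\big(l\,(1+\log^+(R\|A\|/\varepsilon))\big)$.*

*The implied constants depend only on $\alpha$ in (ii) and (iii), and are absolute in (i) and (iv).*

*Proof.* By Theorem 3.1(iii), it is enough to estimate $N_A(\varepsilon/R)$. Part (i) is contained in Lemma 2.2. In (ii) we have $K_A(\varepsilon)\le(M/\varepsilon)^{2/(1+2\alpha)}$, and we sum the geometric series in Lemma 2.2. In (iii), only the indices $k<\alpha^{-1}\log(MR/\varepsilon)$ contribute to $N_A(\varepsilon/R)$, and each contributes at most $1+\log_2^+(MR/\varepsilon)$. In (iv), $a_k=0$ for $k>l$. □

We now prove that Theorem 3.1(iii) is optimal for each operator. By a *method* we mean any rule that evaluates $S$ at adaptively chosen points of $E$ and then returns a point of $H$. A method may be randomized, and it may know $A$ and all the other data completely.

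**Theorem 3.3.** *Let $H$ be a Hilbert space, $E$ a smooth Banach space, $A:H\to E$ a bounded linear operator, and $\varepsilon,R>0$. Suppose that $N=N_A(32\varepsilon/R)\ge1$. Take $m=1$, $C^{(1)}=H$, $F^{(1)}=0$, $T^{(1)}=I$, $f=0$ and $z_0=0$. There is a finite family of $(-1)$-demimetric mappings $S:E\to E$ with the following properties.*

(i) *For each $S$ in the family, $I-S$ is demiclosed at zero, $\Omega\neq\emptyset$, and (3.2) holds with $\rho=0$.*

(ii) *If a method uses fewer than $N/2$ evaluations of $S$, then for some $S$ in the family its output $x$ satisfies $\sigma(Ax)=\|Ax-SAx\|>\varepsilon$ with probability at least $\frac12$.*

By Lemma 2.2, $1+N_A(32\varepsilon/R)\ge5^{-5}(1+N_A(\varepsilon/R))$. So the lower and upper bounds agree up to absolute constants.

*Proof.* Put $\varepsilon'=2\varepsilon$ and $K=K_A(16\varepsilon'/R)\ge1$.

First we construct orthonormal vectors $v_1,\dots,v_K\in H$ and unit vectors $e_1,\dots,e_K\in E$ such that $y_k=Je_k$ satisfies
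$$\langle Av_k,y_k\rangle\ge a_k/2,\qquad\langle Av_l,y_k\rangle=0\quad(l>k).\tag{3.9}$$
Let $P$ be the orthogonal projection onto $\operatorname{span}\{v_1,\dots,v_{k-1}\}$. By (2.3), there is a unit vector $u$ with $Pu=0$ and $\|Au\|\ge a_k/2>0$. Put $e_k=Au/\|Au\|$. Then
$$\|(I-P)A^*y_k\|\ge\langle u,A^*y_k\rangle=\|Au\|.$$
Let $v_k$ be the normalization of $(I-P)A^*y_k$. Since $A^*y_k\in\operatorname{span}\{v_1,\dots,v_k\}$, we obtain (3.9).

For $k\le K$ put
$$n_k=\Big\lfloor\log_2\frac{Ra_k}{2\varepsilon'\sqrt K}\Big\rfloor,\qquad M=\sum_{k=1}^Kn_k .$$
Each $n_k$ is positive, because $Ra_k\ge Ra_K>16\varepsilon'\sqrt K$. Also
$$n_k\ge\log_2\frac{Ra_k}{16\varepsilon'\sqrt k}+2-\frac12\log_2\frac Kk .$$
The inequality $K^K/K!\le e^K$ gives $\sum_k\frac12\log_2(K/k)\le K$. Summing over $k$, we conclude that $M\ge N$.

Number the pairs $(k,i)$, where $1\le k\le K$ and $1\le i\le n_k$, lexicographically by $j=1,\dots,M$. Below, $(k,i)$ always denotes the pair with number $j$. Put $w_j=RK^{-1/2}2^{-i}v_k$. For $b\in\{-1,1\}^M$ and $q\in E$ define
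$$x_b=\sum_{j=1}^Mb_jw_j,\qquad\varphi_j(q;b)=\Big\langle q-A\sum_{l<j}b_lw_l,\ y_k\Big\rangle .$$
Then $\|x_b\|\le R$, and $\varphi_j(q;b)$ involves only $b_1,\dots,b_{j-1}$. By (3.9),
$$b_j\,\varphi_j(Ax_b;b)\ge\frac{Ra_k}{2\sqrt K}\Big(2^{-i}-\sum_{i<i'\le n_k}2^{-i'}\Big)=\frac{Ra_k}{2\sqrt K}\,2^{-n_k}\ge\varepsilon'.\tag{3.10}$$

Assign to each $q\in E$ a word $\chi(q)\in\{-1,1\}^M$ recursively: $\chi_j(q)=1$ if $\varphi_j(q;\chi(q))\ge0$, and $\chi_j(q)=-1$ otherwise. By (3.10), $\chi(Ax_b)=b$. Define
$$S_bq=\begin{cases}Ax_b,&\text{if }\chi(q)=b,\\q+\varepsilon'b_je_k,&\text{if $j$ is the first position with }\chi_j(q)\ne b_j .\end{cases}$$
Clearly $Fix(S_b)=\{Ax_b\}$. In the first case, the $(-1)$-demimetric inequality holds with equality. In the second case $b_j\varphi_j(q;b)\le0$, and (3.10) gives
$$\langle q-Ax_b,J(q-S_bq)\rangle=\varepsilon'b_j\big(\varphi_j(Ax_b;b)-\varphi_j(q;b)\big)\ge\varepsilon'^2=\|q-S_bq\|^2 .$$
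If $q_n-S_bq_n\to0$, then eventually $S_bq_n=Ax_b$, so $q_n\to Ax_b$. Hence $I-S_b$ is demiclosed at zero. Moreover $x_b\in\Omega$, so $x^\star=P_\Omega0$ has norm at most $R$. This proves (i).

An output $x$ with $\|Ax-S_bAx\|\le\varepsilon$ must satisfy $\chi(Ax)=b$. Call this event a success. Fix all but the last $l$ signs of $b$. We show by induction on $n$ that a deterministic method with at most $n$ evaluations succeeds for at most
$$B(l,n)=\sum_{i=0}^n\binom li$$
choices of the remaining signs.

If no evaluation is made, the output is fixed and at most one choice succeeds. Otherwise, let $q$ be the first point queried. If $\chi(q)$ disagrees with one of the fixed signs, the answer is the same for all choices, and there are at most $B(l,n-1)\le B(l,n)$ successes.

In the remaining case, set aside the choice $b=\chi(q)$. Divide the other choices into $l$ classes according to the first free position $h$ at which they differ from $\chi(q)$. Within a class the answer is constant and $l-h$ signs remain free. So the number of successes is at most
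$$1+\sum_{h=1}^lB(l-h,n-1)=B(l,n).$$
This completes the induction.

If $n<N/2\le M/2$, then $B(M,n)\le2^{M-1}$. Thus every deterministic method fails for at least half of all $b$. For a randomized method, averaging over its random choices produces a word $b$ for which it fails with probability at least $\frac12$. This proves (ii). □

## 4. Examples

We compare the two algorithms on the operator used in the experiments of [9]. The comparison is analytical, and no computer experiments are reported.

**Example 4.1.** Let $H=E=L^2([0,1])$, and let $A$ be the Volterra operator
$$(Ax)(\xi)=\int_0^\xi x(\zeta)\,d\zeta .$$
Its approximation numbers are its singular values, $a_k=\frac2{(2k-1)\pi}$. So $K_A(\varepsilon)$ and $N_A(\varepsilon)$ have order $\varepsilon^{-2/3}$ as $\varepsilon\to0$. By Theorems 3.1 and 3.3, the optimal number of evaluations has order $(R/\varepsilon)^{2/3}$, and algorithm (3.1) attains it.

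Now consider algorithm (1.2) with $C^{(i)}=H$, $F^{(i)}=0$, $T^{(i)}=I$ and $S^{(i)}=0$. Then $\Omega=\{0\}$, $\sigma(Ax)=\|Ax\|$ with $\kappa^{(i)}=-1$, and all admissible step sizes satisfy $\theta^{(i)}\le2/\|A\|^2$.

Given $n\ge1$, let $2k-1$ be the least odd integer not smaller than $2\sqrt n$, so that $2k-1\le4\sqrt n$. Choose a unit vector $v$ with $A^*Av=a_k^2v$. Take $x_1=v$ and $f\equiv v$, which corresponds to $R=1$. Then $x_j=\tau_jv$, where $\tau_1=1$ and
$$\tau_{j+1}=\beta_j^{(0)}+(1-\beta_j^{(0)})\Big(1-a_k^2\sum_i\alpha_j^{(i)}\theta^{(i)}\Big)\tau_j .$$
Since $a_k^2\theta^{(i)}\le2/(2k-1)^2\le1/(2n)$, we have $0<\tau_j\le1$ and $\tau_{j+1}\ge(1-\frac1{2n})\tau_j$. Hence $\tau_j\ge\frac12$ for $j\le n+1$, and
$$\|Ax_j\|\ge\frac{a_k}2\ge\frac1{4\pi\sqrt n},\qquad j=1,\dots,n+1 .$$
Thus, for this operator and any admissible parameters, (1.2) needs at least order $\varepsilon^{-2}$ evaluations in the worst case.

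**Example 4.2.** Regard the same $A$ as an operator from $L^2([0,1])$ into $E=L^p([0,1])$, where $2\le p<\infty$. Let $P$ be the orthogonal projection onto the functions that are constant on each of $k$ equal subintervals $I_1,\dots,I_k$. If $Px=0$, then $|Ax|\le k^{-1/2}\|x\|_{L^2(I_j)}$ on $I_j$. Therefore $\|Ax\|_p\le k^{-1/2-1/p}\|x\|_2$, and so $a_{k+1}\le k^{-1/2-1/p}$. By Theorem 3.2(ii),
$$O\big(1+(R/\varepsilon)^{p/(p+1)}\big)$$
evaluations suffice. For $1<p<2$, the inequality $\|\cdot\|_p\le\|\cdot\|_2$ gives the bound $O(1+(R/\varepsilon)^{2/3})$.

**Remark 4.3.**

(1) Theorem 3.1 applies to every problem covered by Theorem 1.1 and has the same limit. It does not require uniform convexity of $E$, demiclosedness, monotonicity, values of $F^{(i)}$ outside $C^{(i)}$, or knowledge of $\|A\|$.

(2) The estimates concern the residuals. No rate is claimed for $\|x_s-x^\star\|$. Optimality refers to the whole class of demimetric mappings, and narrower classes, such as metric projections, may admit faster methods.

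(3) Algorithm (3.1) stores the half-spaces it generates and solves convex programs of growing size, and the constant $\Gamma$ given by our proof is large. The method is intended for problems in which evaluating $A$, $A^*$ or $S^{(i)}$ is the dominant cost. The tolerances $\eta_s$ may decrease arbitrarily fast without changing the bound on these evaluations.
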